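# Approximate Subdifferentials of Support Functions and a Characterization of the Largest Eigenvalue

Claude

*Autonomous unpublished manuscript*

Hantoute and López expressed the subdifferential of the support function of a set $A\subset\mathbb R^p$ as an intersection of sets generated by the $\varepsilon$-active points of $A$. We ask when each of these sets is the whole $\varepsilon$-subdifferential. If the closed convex hull of $A$ contains no line, this happens exactly when the closure of $A$ contains the one-skeleton of that hull. For smooth sets the property is very restrictive. Suppose that it holds for a compact $m$-dimensional $C^2$ submanifold without boundary which lies in no hyperplane. Then $p\le m(m+3)/2$, and if $p\ge m(m+1)/2+2$ the support function is the largest eigenvalue of a linear pencil of symmetric matrices of order $m+1$. Both thresholds are sharp for $m\ge2$. For embedded manifolds, this carries the Little–Pohl rigidity theorem, as a statement about convex hulls, from the maximal ambient dimension to the $m-1$ largest ones.

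*Keywords:* Approximate subdifferential, support function, S-lemma, largest eigenvalue, two-piece property

*2020 Mathematics Subject Classification:* 52A41, 52A20, 53C42, 90C34

## 1. Introduction

Consider a non-empty set $A\subset\mathbb R^p$, its closed convex hull $C$, and its support function $\sigma_A$. For $z\in\operatorname{dom}\sigma_A$ and $\varepsilon>0$ put
$$A_\varepsilon(z):=\{a\in A:\langle a,z\rangle\ge\sigma_A(z)-\varepsilon\},\qquad A(z):=C_\infty\cap\{z\}^\perp ,$$
where $C_\infty$ is the recession cone of $C$. The calculus of supremum functions developed by Hantoute and López [7] (see also [8]) starts from the formula
$$\partial\sigma_A(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\operatorname{co}A_\varepsilon(z)+A(z)\big).$$
Each term of this intersection satisfies
$$\operatorname{cl}\big(\operatorname{co}A_\varepsilon(z)+A(z)\big)\subset\partial_\varepsilon\sigma_A(z)=\{a\in C:\langle a,z\rangle\ge\sigma_A(z)-\varepsilon\}.\tag{1}$$
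The inclusion may be strict [7, Example 2.3], and it is an equality for convex $A$ [7, Proposition 2.5]. The general formulae obtained later for the $\varepsilon$-subdifferential of a supremum ([9], [15]) also involve indices which are far from being active. We ask when those indices can be ignored. We call $A$ *exact* if (1) is an equality for all $z\in\operatorname{dom}\sigma_A$ and all $\varepsilon>0$.

The S-lemma provides non-convex examples. If $M_1,\dots,M_p$ are symmetric matrices of order $m+1$, the image of the $m$-dimensional unit sphere under $w\mapsto(\langle M_iw,w\rangle)_{i=1}^p$ is exact, and its support function is
$$z\mapsto\lambda_{\max}(z_1M_1+\dots+z_pM_p).\tag{2}$$
Our main result is a converse. Let $A$ be an exact compact $m$-dimensional $C^2$ submanifold without boundary, lying in no hyperplane. If
$$p\ge\frac{m(m+1)}2+2,\tag{3}$$
then $\sigma_A$ has the form (2). No algebraic structure is assumed.

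The closest earlier results concern the *two-piece property*, which requires every closed half-space to meet a compact set in a connected set (see the survey [3]). Kuiper proved that a smooth closed $m$-manifold with this property spans at most $m(m+3)/2$ dimensions [10]. When $m\ge2$, equality forces a projective image of the Veronese manifold. This is due to Kuiper for surfaces (see [11]) and to Little and Pohl [13] in general. Those theorems deal with smooth immersions, whereas we deal with $C^2$ embeddings. Exactness is strictly weaker than the two-piece property, but the main new point is that rigidity persists below the maximal dimension, throughout the range (3).

There is a parallel in complex projective geometry. Zak's bound for secant defective manifolds [18] is also $m(m+3)/2$, and the nearly extremal cases were studied in [14] and, in the range (3), by Han [6]. We borrow the idea of tangential projection from that subject. Its classification theorems concern smooth complex projective varieties and are not used here.

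The paper is organized in the following way. Proposition 2.1 in Section 2 characterizes arbitrary exact sets. Section 3 localizes Kuiper's bound and produces curves along which supporting hyperplanes touch an exact set. Section 4 contains the linear algebra in which (3) appears. In Section 5 we show that, under (3), one smooth piece around an extreme point already gives a local parametrization by quadratic forms. Section 6 contains the main result, Proposition 6.1, which also covers unbounded manifolds whose closed convex hull contains no line. There we compare it with the classical theorems and show that it is sharp.

We write $\operatorname{ext}K$ for the set of extreme points of a closed convex set $K$, and $\operatorname{skel}K$ for its *one-skeleton*, the union of its faces of dimension at most one. An *edge* is a face of dimension one. If $K$ is non-empty and contains no line, then $\operatorname{dom}\sigma_K$ has interior points,
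$$K=\operatorname{co}(\operatorname{ext}K)+K_\infty=\overline{\operatorname{co}}(\operatorname{skel}K),\tag{4}$$
and the exposed points are dense in $\operatorname{ext}K$ [17, Theorems 18.5 and 18.6]. The face $\partial\sigma_K(v)$ is non-empty and bounded exactly when $v\in\operatorname{int}(\operatorname{dom}\sigma_K)$, and $\partial\sigma_K$ is upper semicontinuous at such points [17, Theorem 23.4 and Corollary 24.5.1].

The space of affine functions on $\mathbb R^p$ is denoted by $V$. The space of real symmetric matrices of order $n$, also viewed as bilinear forms, is $\mathbb S^n$. Given $M_0,\dots,M_p\in\mathbb S^n$, we put
$$M(z):=\sum_{i=1}^pz_iM_i,\qquad q(w):=(\langle M_iw,w\rangle)_{i=1}^p,\qquad\Sigma:=\{w:\langle M_0w,w\rangle=1\}.\tag{5}$$
When $\Sigma\ne\emptyset$ we call $q(\Sigma)$ a *numerical range of order $n$*. Submanifolds are embedded, without boundary, and of positive dimension. "Analytic" means real analytic. For the dimension theory of semialgebraic sets we refer to [4].

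**Lemma 1.1.** *Let $K\subset\mathbb R^p$ be a non-empty closed convex set containing no line.*

(i) *If $B\subset K$ and $K=\operatorname{cl}(\operatorname{co}B+K_\infty)$, then $\operatorname{ext}K\subset\operatorname{cl}B$.*

(ii) *Given $d\ne0$, almost every $v\in\mathbb R^p$ satisfies $\dim\partial\sigma_K(v+sd)\le1$ for all $s\in\mathbb R$.*

**Proof.** (i) Suppose $\partial\sigma_K(v)=\{x\}$. Then $\sigma_B(v)=\sigma_K(v)$, and the sets $\partial_\varepsilon\sigma_K(v)$ are compact. Hence any sequence in $B$ maximizing $\langle\cdot,v\rangle$ converges to $x$. The density of the exposed points finishes the proof.

(ii) For a finite convex function on $\mathbb R^p$, the points where the subdifferential has dimension at least two form a set of $\sigma$-finite $(p-2)$-dimensional Hausdorff measure [1]. Applying this to the support functions of the intersections of $K$ with balls of integer radius, we get the same property for $\sigma_K$. The projection of such a set along $d$ is a null subset of $\{d\}^\perp$. □

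## 2. Exact sets and the one-skeleton

**Proposition 2.1.** *Let $A\subset\mathbb R^p$ be non-empty, let $L$ be the lineality space of $C$, and let $\pi$ be the orthogonal projection onto $L^\perp$. Then $A$ is exact if and only if*
$$\operatorname{skel}\pi(C)\subset\operatorname{cl}\pi(A).$$

**Remark (before the proof).** The description of the extreme points of a section used below goes back to Dubins [5]. In [7, Example 2.3], $\pi(C)$ is the half-strip $[0,1]\times\mathbb R_+$, and $\operatorname{cl}\pi(A)$ misses the relative interior of its bounded edge. This accounts for the lack of exactness found there.

**Proof.** We have $\operatorname{dom}\sigma_A\subset L^\perp$ and $\pi(C)=\overline{\operatorname{co}}\,\pi(A)$. Both sides of (1) are obtained by adding $L$ to the corresponding sets for $\pi(A)$. So we may assume $L=\{0\}$. Observe that the recession cone of $\partial_\varepsilon\sigma_A(z)$ is $A(z)$.

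Let $A$ be exact. By Lemma 1.1(i), $\operatorname{ext}C\subset\operatorname{cl}A$. If $x$ is relatively interior to an edge, choose $z\in\operatorname{dom}\sigma_A$ which is not orthogonal to that edge, and put $\varepsilon:=\sigma_A(z)-\langle x,z\rangle>0$. Then $x$ is an extreme point of $\partial_\varepsilon\sigma_A(z)$, and Lemma 1.1(i) gives $x\in\operatorname{cl}A_\varepsilon(z)$.

Conversely, assume $\operatorname{skel}C\subset\operatorname{cl}A$, and let $0<\delta<\varepsilon$. A point of $C\setminus\operatorname{skel}C$ is the midpoint of a segment of $C$ orthogonal to $z$. Hence the extreme points of $\partial_\delta\sigma_A(z)$ belong to $\operatorname{cl}A$, and even to $\operatorname{cl}A_\varepsilon(z)$, because $\delta<\varepsilon$. By (4), $\partial_\delta\sigma_A(z)$ is contained in the left-hand side of (1). The union of these sets over $\delta<\varepsilon$ is dense in $\partial_\varepsilon\sigma_A(z)$. □

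The next proposition restates Yakubovich's S-lemma (see [16]), which we use in the following form. Let $N,P\in\mathbb S^n$. If $\langle Nw,w\rangle>0$ for some $w$, and $\langle Pw,w\rangle\ge0$ for every such $w$, then $P\succeq\mu N$ for some $\mu\ge0$. This is equivalent to the usual form, since the set where $\langle Nw,w\rangle>0$ is dense in the set where $\langle Nw,w\rangle\ge0$.

**Proposition 2.2.** *Every numerical range $B=q(\Sigma)$ is exact.*

**Proof.** Let $\lambda:=\sigma_B(z)<+\infty$. The S-lemma gives $\lambda M_0-M(z)\succeq\mu M_0$ with $\mu\ge0$, and evaluation on $\Sigma$ shows that $\mu=0$. Hence $N:=M(z)-(\lambda-\varepsilon)M_0$ satisfies $N\preceq\varepsilon M_0$. This form takes positive values, and each $w$ with $\langle Nw,w\rangle>0$ has a multiple in $\Sigma$ which $q$ maps into $B_\varepsilon(z)$.

Suppose that $\chi=\alpha+\langle v,\cdot\rangle$ is non-negative on $B_\varepsilon(z)$. The S-lemma gives $\alpha M_0+M(v)\succeq\mu'N$ with $\mu'\ge0$. Thus $\chi\ge\mu'(\langle\cdot,z\rangle-\lambda+\varepsilon)$ on $\overline{\operatorname{co}}B$, and $\chi\ge0$ on $\partial_\varepsilon\sigma_B(z)$. By separation, $\partial_\varepsilon\sigma_B(z)=\overline{\operatorname{co}}B_\varepsilon(z)$. □

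Exactness will be used through the following local-to-global principle. Its proof follows a monotone path in the one-skeleton, in the spirit of Larman and Rogers [12].

**Lemma 2.3.** *Let $A$ be closed and exact, suppose that $C$ contains no line, and let $\psi\in V$.*

(i) *Let $G$ be a bounded, relatively open subset of $A$, and let $\alpha\in\mathbb R$. If $\psi\ge\alpha$ on $(\operatorname{cl}G)\setminus G$ and $\psi(x)<\alpha$ for some $x\in G\cap\operatorname{cl}(\operatorname{ext}C)$, then $\inf_C\psi=\inf_G\psi$.*

(ii) *If $x\in\operatorname{cl}(\operatorname{ext}C)$ is a strict local minimizer of $\psi$ on $A$, then $\psi>\psi(x)$ on $C\setminus\{x\}$.*

**Proof.** (i) We may assume that $d:=-\nabla\psi\neq0$ and, after moving $x$ slightly, that $\{x\}=\partial\sigma_A(v_0)$ for some $v_0$. By Lemma 1.1(ii), there are vectors $v$ arbitrarily close to $v_0$ for which all the faces $F_s:=\partial\sigma_A(v+sd)$ have dimension at most one. These faces lie in $A$ by Proposition 2.1. We take $v$ so close to $v_0$ that $\emptyset\ne F_0\subset G\cap\{\psi<\alpha\}$.

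The monotonicity of $\partial\sigma_A$ gives $\psi<\alpha$ on $F_s$ for all $s\ge0$. Hence the connected set $F_s$ misses $(\operatorname{cl}G)\setminus G$, and it lies in $G$ whenever it meets $\operatorname{cl}G$. The set $\{s\ge0:\emptyset\ne F_s\subset G\}$ is therefore closed, because $\operatorname{cl}G$ is compact and $\partial\sigma_A$ has closed graph. It is open in $\mathbb R_+$ by upper semicontinuity, so it equals $\mathbb R_+$. For $y\in C$ and $a_s\in F_s\subset G$ we obtain
$$\psi(a_s)-\psi(y)=\langle y-a_s,d\rangle\le s^{-1}\langle a_s-y,v\rangle\longrightarrow0\quad\text{as }s\to+\infty .$$

(ii) Assume $\psi(x)=0$, and suppose that $\psi(y)\le0$ for some $y\in C\setminus\{x\}$. Take $\ell\in V$ with $\ell(y)<0<\ell(x)$. Let $G$ be a bounded open neighborhood of $x$ in $A$ such that $\ell>0$ on $\operatorname{cl}G$ and $\psi>0$ on $(\operatorname{cl}G)\setminus\{x\}$. For small $\delta>0$, part (i) applies to $\psi+\delta\ell$. But this function is positive on $G$ and negative at $y$, a contradiction. □

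## 3. Regular points of an exact set

From now on we use the hypothesis

**(H)** *$A$ is closed and exact, $\operatorname{aff}A=\mathbb R^p$, and $C$ contains no line.*

If $A$ is an $m$-dimensional $C^2$ submanifold near $x$, we put
$$W_x:=\{\phi\in V:\phi(x)=0,\ D(\phi|_A)(x)=0\}.$$
This space has dimension $p-m$. For $\phi\in W_x$, the Hessian of $\phi|_A$ at $x$ is denoted by $H_x\phi$. We say that $x$ is *regular* if, in addition, $x\in\operatorname{cl}(\operatorname{ext}C)$ and $H_x\phi\succ0$ for some $\phi\in W_x$.

**Proposition 3.1.** *Assume (H), and let $U$ be a relatively open subset of $A$ which is an $m$-dimensional $C^2$ submanifold and meets $\operatorname{cl}(\operatorname{ext}C)$. Then the regular points of $U$ form a non-empty open subset of $U$. For every such point $x$ and every $\phi\in W_x$,*
$$H_x\phi\succeq0\iff\phi\ge0\text{ on }C,\qquad H_x\phi\succ0\implies\phi>0\text{ on }C\setminus\{x\}.\tag{6}$$
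*In particular, $x$ is exposed, $H_x$ is injective on $W_x$, and $p\le m(m+3)/2$.*

**Remark (before the proof).** The passage from (6) to the bound on $p$ is Kuiper's argument [10].

**Proof.** The second assertion in (6) follows from Lemma 2.3(ii). For the non-trivial half of the first, add to $\phi$ small positive multiples of an element of $W_x$ with positive definite Hessian. If $H_x\phi=0$, then $\pm\phi\ge0$ on $C$, and so $\phi=0$. Thus $p-m\le m(m+1)/2$ as soon as a regular point exists.

The set $U$ contains a point exposed by some vector $v_0$. For $v$ near $v_0$, the face $\partial\sigma_A(v)$ is non-empty and compact, and its extreme points belong to $U$. Apply Sard's theorem to the $C^1$ projection $(a,v)\mapsto v$ of the $p$-dimensional normal bundle of $U$. It allows us to choose $v$ so that all critical points of $\langle v,\cdot\rangle$ on $U$ are non-degenerate. An extreme point of $\partial\sigma_A(v)$ is then regular.

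Finally, let $x$ be regular and $H_x\phi\succ0$. Use $m$ affine functions as coordinates on $A$ near $x$. For $y$ near $x$, subtracting from $\phi$ its first-order Taylor polynomial at $y$ gives $\phi_y\in W_y$, and $\phi_y\to\phi$ as $y\to x$. These functions are strongly convex on a fixed coordinate ball around $x$. The minimizers of $\phi_y$ on $C$ form a non-empty compact face near $x$. Its extreme points lie in that ball, and therefore equal $y$. Hence $y$ is regular. □

**Corollary 3.2.** *Let $K\subset\mathbb R^p$ be a compact semialgebraic convex set with interior points and without edges. If $m=\dim(\operatorname{ext}K)$, then $p\le m(m+3)/2$.*

**Proof.** Since $K$ is not a polytope, $m\ge1$. The set $\operatorname{cl}(\operatorname{ext}K)$ satisfies (H), and it is an analytic $m$-dimensional submanifold near one of its points. □

We next study supporting hyperplanes with degenerate contact. Assume (H), let $m\ge2$, and let $x$ be regular. Use affine functions $(r,t)\in\mathbb R\times\mathbb R^{m-1}$, vanishing at $x$, as coordinates on $A$. A *box* is a compact coordinate neighborhood
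$$R=\{|r|\le\rho',\ \|t\|\le\rho\}\subset A$$
consisting of regular points. We call $\phi\in V$ *adapted* to $R$ if $D_t^2\phi\succ0$ on $R$, and $\phi(r,t)>\phi(r,0)$ whenever $|r|\le\rho'$ and $\|t\|=\rho$.

The adapted functions form an open subset of $V$. Each of them has a unique minimizer $\gamma_\phi(r)\in R$ on the slice with first coordinate $r$, and this point satisfies $\|t\|<\rho$. By the implicit function theorem, $\gamma_\phi(r)$ is $C^1$ in $(r,\phi)$, and it is analytic if $A$ is analytic near $R$.

Suppose that $\phi\in W_x$ has a positive semidefinite Hessian with kernel $\mathbb R\xi$. In coordinates with $\xi=(1,0)$, it is adapted to arbitrarily small boxes: choose first $\rho$ and then $\rho'$ small enough.

**Lemma 3.3.** *In this setting the following statements hold.*

(i) *Let $\phi$ be adapted to $R$. If $\phi\in W_y$ and $H_y\phi$ is singular for some interior point $y$ of $R$, then $\phi\ge0$ on $C$, and the zero set of $\phi$ in $R$ is the whole curve $\gamma_\phi$.*

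(ii) *Let $y$ be regular, and let $\phi\in W_y$ have a positive semidefinite Hessian with kernel $\mathbb R\eta$, $\eta\neq0$. If $a\in C\setminus\{y\}$ and $\phi(a)=0$, there is $\lambda>0$ such that*
$$\chi(a)=\lambda\,H_y\chi(\eta,\eta)\quad\text{for all }\chi\in W_y.\tag{7}$$

**Proof.** (i) The form $H_y\phi$ is singular and is positive definite in the $t$-directions. So it is positive semidefinite, and its kernel is a line transversal to the slices. By (6), $\phi\ge0$ on $C$, and consequently its zeros in $R$ lie on $\gamma_\phi$.

Translate $r$ so that $r(y)=0$, and suppose that $\phi(\gamma_\phi(r_0))>0$, say with $r_0>0$. Take $\phi_0\in W_y$ with $H_y\phi_0\succ0$, and put
$$G:=\{0<r<r_0,\ \|t\|<\rho\},\qquad\psi_s:=\phi-\delta\phi_0+sr\quad(s\ge0).$$
Fix $\delta>0$ so small that $D^2_t\psi_0\succ0$ on $R$, and $\psi_0>0$ at the points of $R$ where $r=r_0$ or $\|t\|=\rho$. On the slice $r=0$ the function $\psi_0$ is convex and has a critical zero at $y$, so it is non-negative there. Hence $\psi_s\ge0$ on $(\operatorname{cl}G)\setminus G$ for all $s\ge0$.

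The Hessian of $\psi_0$ at $y$ is negative on the kernel of $H_y\phi$. Thus $\psi_0$ is negative at some point of $G$, and also at some $y'\in R$ with $r(y')<0$. The function $\mu(s):=\min_{\operatorname{cl}G}\psi_s$ is continuous and $\mu(0)<0$. Moreover, $\mu(s)=0$ for large $s$, because $\psi_0$ is Lipschitz in $r$. Choose $s$ with $\psi_0(y')<\mu(s)<0$. Then
$$\psi_s(y')\le\psi_0(y')<\inf\nolimits_G\psi_s<0,$$
which contradicts Lemma 2.3(i) with $\alpha=0$.

(ii) If $\chi\in W_y$ and $H_y\chi(\eta,\eta)>0$, then $H_y(\phi+s\chi)\succ0$ for small $s>0$, and (6) gives $\chi(a)>0$. So the linear form $\chi\mapsto\chi(a)$ is positive wherever the non-zero linear form $\chi\mapsto H_y\chi(\eta,\eta)$ is positive. This yields (7). □

## 4. Spaces of symmetric matrices of small codimension

Let $\mathcal S$ be a linear subspace of $\mathbb S^n$, and put $\mathcal S[\xi]:=\{S\in\mathcal S:S\xi=0\}$. A vector $\xi$ is *free* if $\mathcal S\xi=\mathbb R^n$. An element of $\mathcal S$ is *simple* if its kernel is a line spanned by a free vector, and *exceptional* if it is singular and not simple.

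**Lemma 4.1.** *Let $\mathcal S$ have codimension $c\le n-2$ in $\mathbb S^n$.*

(i) *The non-free vectors form an algebraic set of dimension at most $c$. The same holds in $\mathbb C^n$ for the complexification of $\mathcal S$.*

(ii) *The exceptional matrices form a semialgebraic set of codimension at least $\min\{3,n-c\}$ in $\mathcal S$.*

(iii) *If $O\subset\mathbb R^n$ is non-empty and open, the spaces $\mathcal S[\xi]$, $\xi\in O$, span $\mathcal S$.*

(iv) *For a dense set of pairs $(w,w')\in\mathbb R^n\times\mathbb R^n$, every solution $(e,e')$ of the system*
$$\langle Sw,e\rangle=\langle Sw',e'\rangle,\quad S\in\mathcal S,$$
*is a multiple of $(w',w)$.*

**Proof.** We first argue without any restriction on $c$. A vector $\eta$ is orthogonal to $\mathcal S\xi$ exactly when $\xi\eta^\top+\eta\xi^\top\in\mathcal S^\perp$. A non-zero product of two linear forms determines its factors up to order and scalars. Hence the pairs of lines $(\mathbb R\xi,\mathbb R\eta)$ with this property form a set of dimension at most $c-1$. Consequently, for $j\ge1$, the lines $\mathbb R\xi$ with $\dim(\mathcal S\xi)^\perp=j$ form a set of dimension at most $c-j$. The same count is valid over $\mathbb C$, so (i) holds for every $c$.

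For such a line, $\dim\mathcal S[\xi]=\dim\mathcal S-n+j$. Thus the matrices which annihilate a non-zero non-free vector have codimension at least $n-c$ in $\mathcal S$. Those which annihilate a free vector form a set of dimension at most $(n-1)+(\dim\mathcal S-n)$. It follows that
$$c\le n-1\implies\mathcal S\text{ has a free vector and contains a non-singular matrix.}\tag{8}$$

Now assume $c\le n-2$. If $\xi$ is free, $\mathcal S[\xi]$ has codimension $c$ in the space of symmetric forms on $\mathbb R^n/\mathbb R\xi$, and (8) applies to it.

(ii) By the last observation, the pairs $(S,\mathbb R\xi)$ with $\xi$ free, $S\xi=0$ and $\dim\ker S\ge2$ form a set of dimension at most
$$(n-1)+(\dim\mathcal S-n-1)=\dim\mathcal S-2.$$
Freeness is an open condition, so the non-empty fibers of the projection $(S,\mathbb R\xi)\mapsto S$ have positive dimension. Its image therefore has codimension at least three. Every other exceptional matrix annihilates a non-zero non-free vector.

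(iii) Suppose that a hyperplane $\mathcal S'$ of $\mathcal S$ contains all these spaces. Since $c+1<n$, some $\xi\in O$ is free for $\mathcal S'$, and hence for $\mathcal S$. Then $\dim\mathcal S'[\xi]=\dim\mathcal S[\xi]-1$, a contradiction.

(iv) Choose $w$ free for $\mathcal S$, and $w'$ whose class modulo $w$ is free for $\mathcal S[w]$. The map $S\mapsto(Sw,Sw')$ then has rank $2n-1$. So its rank is at least $2n-1$ outside a proper algebraic set of pairs. For those pairs the solution space has dimension at most one, and it contains $(w',w)$. □

## 5. Local structure of an exact set

In this section we assume (H), and we consider regular points at which the dimension $m$ of $A$ satisfies (3). By Proposition 3.1, in local coordinates the space $\mathcal S_x:=H_x(W_x)$ has codimension
$$c:=\frac{m(m+3)}2-p$$
in $\mathbb S^m$. Condition (3) says that $c\le m-2$. In particular, $m\ge2$.

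Put $W_x[\xi]:=\{\chi\in W_x:H_x\chi(\xi,\cdot)=0\}$. This space has dimension $p-2m$ when $\xi$ is free for $\mathcal S_x$. Let $O_x$ be the set of vectors which span the kernel of a positive semidefinite simple element of $\mathcal S_x$.

The boundary of the positive semidefinite cone in $\mathcal S_x$ has codimension one and consists of singular matrices. So $O_x\neq\emptyset$ by Lemma 4.1(ii). The set $O_x$ is also open. Indeed, $\mathcal S_x[\xi]$ varies continuously with the free vector $\xi$, and positive definiteness on a fixed complement of $\xi$ is stable under perturbation.

**Lemma 5.1.** *Let $x$ be a regular point as above.*

(i) *For every neighborhood $U$ of $x$ in $A$, there is a non-empty open set of pairs $(a,a')\in U\times U$ such that $\dim(W_a\cap W_{a'})\ge p-2m$.*

(ii) *$A$ is an analytic submanifold near $x$.*

**Proof.** *Step 1. A family of curves.* Fix $\xi\in O_x$, and $\phi\in W_x$ whose Hessian is positive semidefinite with kernel $\mathbb R\xi$. Choose coordinates with $\xi=(1,0)$ and a box $R\subset U$ to which $\phi$ is adapted. For $\tau\in\mathbb R^{m-1}$ put $\eta_\tau:=(1,\tau)$. The space $W_y[\eta_\tau]$ is the kernel of
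$$V\ni\chi\mapsto\big(\chi(y),D\chi(y),D^2\chi(y)\eta_\tau\big)\in\mathbb R^{2m+1},$$
where derivatives are taken in the coordinates. This map is continuous in $(y,\tau)$, and it is onto for $(y,\tau)$ near $(x,0)$.

Let $\phi_{y,\tau}$ be the projection of $\phi$ onto $W_y[\eta_\tau]$, for a fixed scalar product on $V$. On a small open product neighborhood of $(x,0)$, it depends continuously on $(y,\tau)$ and is adapted to $R$. By Lemma 3.3(i), it vanishes along the curve
$$\Gamma(y,\tau,r):=\gamma_{\phi_{y,\tau}}(r),\qquad|r|<\rho'.$$

If $a$ is a point of this curve and $\zeta$ is its tangent vector at $a$, then
$$W_y[\eta_\tau]\subset W_a[\zeta].\tag{9}$$
To see this, take $\chi\in W_y[\eta_\tau]$. By (6), $\phi_{y,\tau}+s\chi\ge0$ on $C$ for all small $s$ of either sign. Hence $\chi$ vanishes on the curve, and all these functions attain their minimum along it. So $D\chi=0$ along the curve, and differentiating this identity gives (9).

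*Step 2. Proof of* (i). For fixed $y$, the map $(\tau,r)\mapsto\Gamma(y,\tau,r)$ is injective on the set $r\ne r(y)$. Indeed, suppose that a point $a\ne y$ lies on the curves with parameters $\tau$ and $\tau'$. Then (7) gives
$$0=\phi_{y,\tau}(a)=\lambda\,H_y\phi_{y,\tau}(\eta_{\tau'},\eta_{\tau'})$$
with $\lambda>0$, and so $\tau=\tau'$. By invariance of domain, the maps
$$(\tau,r)\mapsto\Gamma(y,\tau,r)\qquad\text{and}\qquad(y,\tau,r)\mapsto\big(y,\Gamma(y,\tau,r)\big),\tag{10}$$
restricted to $r\ne r(y)$, are homeomorphisms onto open subsets of $A$ and $A\times A$, respectively. Together with (9), this proves (i).

*Step 3. Proof of* (ii). By (9), the curve $\gamma_\phi$ is tangent to $\xi$ at $x$. Choose a point $y\ne x$ on it, so close to $x$ that its tangent vector there is $\eta_{\tau_1}$ with $(y,\tau_1)$ in the neighborhood of Step 1. By (9) and the equality of dimensions,
$$W_x[\xi]=W_y[\eta_{\tau_1}].\tag{11}$$
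Hence $\phi_{y,\tau_1}=\phi$ and $\Gamma(y,\tau_1,0)=x$.

Define the tangential projection $P:\mathbb R^p\to W_y^*$ and the quadratic map $\theta:\mathbb R^m\to W_y^*$ by
$$P(a)(\chi):=\chi(a),\qquad\theta(u)(\chi):=H_y\chi(u,u).$$
The map $P$ is affine and onto. By (7),
$$P\big(\Gamma(y,\tau,r)\big)=\theta\big(\sqrt\lambda\,\eta_\tau\big)$$
for $(\tau,r)$ near $(\tau_1,0)$. Here $\lambda>0$ is continuous in $(\tau,r)$, as one sees by evaluating at a function with positive definite Hessian. Let $u_1$ be the value of $\sqrt\lambda\,\eta_\tau$ at $(\tau_1,0)$. It is free for $\mathcal S_y$, so $\theta$ embeds a neighborhood of $u_1$ as an analytic submanifold of $W_y^*$.

The inverse image $Z_\xi$ of that submanifold under $P$ is an analytic submanifold of $\mathbb R^p$. By (10), it contains a neighborhood of $x$ in $A$. Its normal space at $x$ consists of the gradients of those $\chi\in W_y$ with $H_y\chi(u_1,\cdot)=0$. By (11), this space is $\{\nabla\chi:\chi\in W_x[\xi]\}$.

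Now let $\xi$ vary in $O_x$. By Lemma 4.1(iii), these normal spaces span a space of dimension $p-m$. So there are $p-m$ analytic functions which vanish on $A$ near $x$ and have independent gradients at $x$. Their common zero set is an analytic $m$-dimensional submanifold near $x$, and it must coincide there with $A$. □

**Proposition 5.2.** *Assume (H), and suppose that $A$ is an $m$-dimensional $C^2$ submanifold near some extreme point of $C$, with $m$ satisfying (3). Then there are linearly independent $M_0,\dots,M_p\in\mathbb S^{m+1}$ such that, in the notation (5), $q$ maps a non-empty open subset of $\Sigma$ diffeomorphically onto an open set of regular points of $A$.*

**Proof.** Take a regular point $x$ given by Proposition 3.1. The hypotheses and the conclusion are invariant under affine changes of coordinates in $\mathbb R^p$. So, by Lemma 5.1(ii), we may assume that $x=0$ and that $A$ is near $0$ the graph of an analytic map $Q$ from a neighborhood of $0$ in $\mathbb R^m$ to $\mathbb R^{p-m}$, with
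$$Q(y)=h(y,y)+k(y)+O(\|y\|^4).$$
Here $h$ is symmetric bilinear and $k$ is a homogeneous cubic. The space $W_0$ consists of the linear functions of the last $p-m$ coordinates. The components of $h$ form a basis of $\mathcal S_0$, and $\xi$ is free exactly when $h(\xi,\cdot)$ is injective. The argument has four steps.

*Step 1. The contact curves are planar.* Let $\xi\in O_0$, and let $\phi\in W_0$ have a positive semidefinite Hessian with kernel $\mathbb R\xi$. Consider the face $F:=C\cap\{\phi=0\}$. The closed set $A\cap F$ contains $\operatorname{skel}F$. By (4) and Proposition 2.1, it satisfies (H) in $\operatorname{aff}F$. Near the extreme point $0$ it is the analytic curve $\gamma_\phi$, by Lemma 3.3(i). Proposition 3.1, applied to this curve, gives $\dim F\le2$.

By (7), the second block of coordinates of each non-zero point of $F$ is a positive multiple of $h(\xi,\xi)\neq0$. Hence the span of $F$ has a basis formed by the tangent vector $(\xi,0)$ and a vector $(b,h(\xi,\xi))$. Near $0$ the curve can be written as
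$$s\mapsto\big(s\xi+\lambda(s)b,\ \lambda(s)h(\xi,\xi)\big),$$
with $\lambda$ analytic and $\lambda(s)=O(s^2)$. Since it lies on the graph of $Q$,
$$\lambda(s)h(\xi,\xi)=s^2h(\xi,\xi)+2s\lambda(s)h(\xi,b)+s^3k(\xi)+O(s^4).$$
Thus $\lambda(s)=s^2+\kappa s^3+O(s^4)$, where $\kappa h(\xi,\xi)=2h(\xi,b)+k(\xi)$. The vector $b(\xi):=b-\kappa\xi/2$ is therefore the unique solution of
$$2h\big(\xi,b(\xi)\big)=-k(\xi).\tag{12}$$
Every non-zero point of $F$ has the form
$$\big(\beta\xi+\lambda b(\xi),\ \lambda h(\xi,\xi)\big),\qquad\beta\in\mathbb R,\ \lambda>0.\tag{13}$$

*Step 2. The map $b$ is quadratic.* The minors of order $m+1$ of the augmented matrix of the system (12) are polynomials in $\xi$ which vanish on the open set $O_0$. So they vanish identically. Consequently, (12) has a unique solution for every free $\xi\in\mathbb C^m$. This solution is holomorphic in $\xi$ and homogeneous of degree two.

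By Lemma 4.1(i), the non-free vectors have codimension at least $m-c\ge2$ in $\mathbb C^m$. A holomorphic function extends across an analytic set of codimension at least two. Hence $b$ is entire, and by homogeneity it is a quadratic map. Its coefficients are real, because it is real on $O_0$.

*Step 3. A cone containing a piece of $A$.* For $w=(w_0,u)\in\mathbb R\times\mathbb R^m$ put
$$q(w):=\big(w_0u+b(u),\ h(u,u)\big).$$
The components of $q$ are linearly independent quadratic forms. Let $M_1,\dots,M_p$ be their matrices. Their span has codimension $c+1\le m-1$ in $\mathbb S^{m+1}$, so Lemma 4.1 applies to it. Moreover, $Dq(w)$ is injective whenever $u$ is free for $\mathcal S_0$.

The point (13) equals $q(\beta/\sqrt\lambda,\sqrt\lambda\,\xi)$, and $\beta,\lambda$ depend continuously on $\xi$ and on the point. Using the first homeomorphism in (10) with $y=0$, we obtain a non-empty open set $U\subset A\setminus\{0\}$ of regular points and a continuous map $\omega:U\to\mathbb R^{m+1}$ such that $q(\omega(a))=a$ and $Dq(\omega(a))$ is injective. After shrinking $U$, the set $\Sigma_0:=\omega(U)$ is an analytic hypersurface which $q$ maps diffeomorphically onto $U$.

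The vector $w=\omega(a)$ is not tangent to $\Sigma_0$ at $w$. Otherwise $2a=Dq(w)w$ would be tangent to $A$ at $a$, and every element of $W_a$ would vanish at $0$, contrary to (6). So, shrinking $U$ again, we can define an analytic function $g$ on the open cone generated by $\Sigma_0$ by
$$g(sw):=s^2,\qquad s>0,\ w\in\Sigma_0.$$

*Step 4. The function $g$ is quadratic.* Put $\hat q:=(g,q)$, and identify $V$ with the dual of $\mathbb R\times\mathbb R^p$. If $w$ is a positive multiple of $\omega(a)$, the range of $D\hat q(w)$ is spanned by $(1,a)$ and $\{0\}\times T_aA$. Its annihilator is thus $W_a$.

Apply Lemma 5.1(i) at a point of $U$. It gives a non-empty open set of pairs $(w,w')\in\mathbb R^{m+1}\times\mathbb R^{m+1}$ for which the ranges of $D\hat q(w)$ and $D\hat q(w')$ span at most $2m+1$ dimensions. For such a pair there is $(e,e')\ne0$ with
$$D\hat q(w)e=D\hat q(w')e'.$$
The last $p$ components of this equation read $\langle M_iw,e\rangle=\langle M_iw',e'\rangle$. By Lemma 4.1(iv), for a dense set of pairs they force $(e,e')$ to be a multiple of $(w',w)$. The first component then gives
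$$Dg(w)w'=Dg(w')w.$$
By continuity, this identity holds on a product of two non-empty open sets.

Letting $w'$ run through a basis contained in the second set, we see that $Dg(w)$ is linear in $w$ on the first. By Euler's identity and homogeneity, $g(w)=\langle M_0w,w\rangle$ on an open cone which meets $\Sigma_0$, for some $M_0\in\mathbb S^{m+1}$. Within that cone, $\Sigma_0$ and $\Sigma$ coincide.

Finally, a linear relation among $M_0,\dots,M_p$ would give a non-zero affine function vanishing on an open set of regular points. This contradicts the injectivity of the Hessian map in Proposition 3.1. □

## 6. Support function of an exact manifold

We now pass from the local parametrization to the whole support function, and then compare the result with those on the two-piece property.

**Proposition 6.1.** *Let $A\subset\mathbb R^p$ be an $m$-dimensional $C^2$ submanifold which is a closed set and lies in no hyperplane. Suppose that $A$ is exact and that $\overline{\operatorname{co}}A$ contains no line. Then $p\le m(m+3)/2$. If $p\ge m(m+1)/2+2$, there are linearly independent $M_0,\dots,M_p\in\mathbb S^{m+1}$ such that*
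$$\sigma_A(z)=\sup\{\langle M(z)w,w\rangle:\langle M_0w,w\rangle=1\}\quad\text{for all }z\in\mathbb R^p.$$
*If, moreover, $A$ is compact, one can take $M_0=I$, so that*
$$\sigma_A(z)=\lambda_{\max}(z_1M_1+\dots+z_pM_p).$$

**Proof.** The bound follows from Proposition 3.1. Assume (3), take the matrices of Proposition 5.2, and put $B:=q(\Sigma)$. Their span $\mathcal M$ has dimension $p+1$ and codimension $c\le m-2$ in $\mathbb S^{m+1}$. In this proof, the terms free, simple and exceptional refer to $\mathcal M$.

Let $\Sigma_1$ be the set of points of $\Sigma$ having a neighborhood in $\Sigma$ which $q$ maps diffeomorphically onto an open set of regular points of $A$. It is open and non-empty. Let $\Omega$ be the set of $z\in\mathbb R^p$ for which there are $\lambda\in\mathbb R$ and $w\in\Sigma_1$ such that
$$N:=\lambda M_0-M(z)\succeq0,\qquad\ker N=\mathbb Rw.\tag{14}$$
Write $D_A$ and $D_B$ for the interiors of $\operatorname{dom}\sigma_A$ and $\operatorname{dom}\sigma_B$.

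*Step 1. The functions $\sigma_A$ and $\sigma_B$ agree on $\Omega$, which is open and non-empty.* For $\chi:=\lambda-\langle z,\cdot\rangle$, the function $\chi\circ q$ coincides on $\Sigma$ with the quadratic form of $N$. For every $w\in\Sigma$ we have $\mathbb R^{m+1}=T_w\Sigma\oplus\mathbb Rw$. So (14) holds exactly when $(\chi\circ q)|_\Sigma$ has a critical zero at $w$ with positive definite Hessian.

For $w\in\Sigma_1$, this means that $\chi\in W_{q(w)}$ and $H_{q(w)}\chi\succ0$. Hence $\Omega\ne\emptyset$, and (6) gives, for $z\in\Omega$,
$$\sigma_A(z)=\lambda=\sigma_B(z),\qquad q(w)\in\partial\sigma_A(z)\cap\partial\sigma_B(z).\tag{15}$$
In (14), the least eigenvalue of $N$ has multiplicity one, and its derivative with respect to $\lambda$ is $\|w\|^{-2}>0$. By the implicit function theorem, $\Omega$ is open. In particular, $\Omega\subset D_A\cap D_B$.

*Step 2. Continuation.* Let $E$ be the closure of the set of $z$ such that $\lambda M_0-M(z)$ is exceptional for some $\lambda$. Since $(m+1)-c\ge3$, Lemma 4.1(ii) shows that $E$ is semialgebraic of dimension at most $p-2$. The open convex sets $D_A$ and $D_B$ intersect, so
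$$D:=(D_A\cup D_B)\setminus E$$
is connected. We claim that $\Omega\cap D$ is closed in $D$.

Let $z_j\in\Omega$ converge to $z\in D$, with $\lambda_j,w_j,N_j$ as in (14). By (15) and the local boundedness of subdifferentials, we may assume that $a_j:=q(w_j)$ converges to some $a\in A$. Then $\lambda_j\to\lambda:=\langle a,z\rangle$, and $N:=\lim N_j$ is positive semidefinite and singular. Since $z\notin E$, it is simple.

The sequence $(w_j)$ is bounded. Otherwise, along a subsequence with $\|w_j\|\to\infty$, the vectors $w_j/\|w_j\|$ would converge to a unit vector $\bar w\in\ker N$ satisfying $\langle M_i\bar w,\bar w\rangle=0$ for $i=0,\dots,p$. This means that $\bar w\perp\mathcal M\bar w$, which is impossible because $\bar w$ is free. So we may assume that $w_j\to w\in\Sigma$. Then (14) holds and $w$ is free. A vector in the kernel of $D(q|_\Sigma)(w)$ is orthogonal to $\mathcal Mw$, so $q$ embeds a small connected neighborhood $\Sigma'$ of $w$ in $\Sigma$.

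The analytic submanifold $q(\Sigma')$ and the $C^2$ submanifold $A$ coincide near $a_j$ for large $j$. By continuity, they have the same tangent space at $a$ and, as graphs over it, the same second derivatives at $a$. Consequently, $\chi:=\lambda-\langle z,\cdot\rangle$ belongs to $W_a$ and $H_a\chi\succ0$. Since $a\in\operatorname{cl}(\operatorname{ext}C)$, the point $a$ is regular.

By Lemma 5.1(ii), $A$ is defined near $a$ by analytic equations. After shrinking $\Sigma'$, their compositions with $q$ are defined on $\Sigma'$. They vanish near $w_j$ for large $j$, and hence on all of $\Sigma'$. Thus $w\in\Sigma_1$ and $z\in\Omega$, which proves the claim.

*Step 3. Conclusion.* The set $\Omega\cap D$ is non-empty, open and closed in $D$. Therefore
$$(D_A\cup D_B)\setminus E\subset\Omega\subset D_A\cap D_B.$$
The open convex sets $D_A$ and $D_B$ thus have the same closure, and so they coincide. By (15) and continuity, $\sigma_A=\sigma_B$ on this set. Two lower semicontinuous proper convex functions whose domains have the same non-empty interior, and which agree on it, are equal.

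If $A$ is compact, then $D_A=\mathbb R^p$, and we can choose $z\ne0$ with $z,-z\in\Omega$. The corresponding matrices in (14) satisfy
$$N+N'=\big(\sigma_A(z)+\sigma_A(-z)\big)M_0,$$
and the coefficient is positive. So $M_0\succeq0$ and $\ker M_0\subset\ker N=\mathbb Rw$. Since $w\in\Sigma$, we get $M_0\succ0$. A change of basis in $\mathbb R^{m+1}$ makes $M_0=I$. □

In two cases the set itself is determined, and not only its convex hull.

**Corollary 6.2.** *Let $A\subset\mathbb R^p$ be a compact connected $m$-dimensional $C^2$ submanifold lying in no hyperplane, and assume (3). Suppose that $A$ is analytic or that $p=m(m+3)/2$. Then $A$ is exact if and only if it is a numerical range of order $m+1$.*

**Proof.** One implication is Proposition 2.2. For the other we keep the notation of the preceding proof, with $\Sigma$ the unit sphere, and we first show that $B\subset A$.

If $A$ is analytic, the points of $\Sigma$ having a neighborhood mapped into $A$ form a non-empty set which is open and, by the identity theorem, closed. So this set is $\Sigma$. If $p=m(m+3)/2$, then $\mathcal M=\mathbb S^{m+1}$. For $w\in\Sigma$, the matrix $I-ww^\top$ then defines an affine function which exposes $q(w)$ in $\operatorname{co}B=C$, so $q(w)\in A$.

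Let $J$ be the image under $q$ of the non-free unit vectors. It is empty if $c=0$, and in any case it is a compact semialgebraic set of dimension at most $c-1\le m-3$. Hence $A\setminus J$ is connected. The non-empty set $B\setminus J$ is closed in $A\setminus J$. It is also open, because $q:\Sigma\to A$ is a local diffeomorphism at free vectors. Thus $A=B$. □

**Corollary 6.3.** *A non-empty compact set with the two-piece property is exact. Consequently, if a compact $m$-dimensional $C^2$ submanifold of $\mathbb R^p$ has the two-piece property, lies in no hyperplane, and satisfies (3), then its convex hull is that of a linear image of the Veronese manifold*
$$\mathcal V_m:=\{ww^\top:w\in\mathbb R^{m+1},\ \|w\|=1\}.$$

**Proof.** We use the classical top-set argument (see [3], [11]). Let $\phi\in V$ have minimum value $0$ on $A$. For every $\psi\in V$, the set $A\cap\{\phi=0,\ \psi\le0\}$ is the intersection of the decreasing sequence of compact connected sets $A\cap\{\psi+j\phi\le0\}$, $j\in\mathbb N$. So it is connected, and the two-piece property passes to the intersection of $A$ with any exposed face of $C$. By iteration it passes to the intersection with any face. An edge therefore meets $A$ in a connected set containing both endpoints, and it lies in $A$. Now apply Propositions 2.1 and 6.1. □

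For $p=m(m+3)/2$, Corollaries 6.2 and 6.3 give the theorem of Little and Pohl for $C^2$ embeddings. Some smoothness is indispensable in all these statements: Banchoff [2] constructed polyhedral surfaces with the two-piece property spanning spaces of arbitrarily large dimension. We finish with two examples which delimit the other hypotheses.

**Example 6.4.** The manifold $\mathcal V_m$ is exact and spans an affine space of dimension $m(m+3)/2$, so the upper bound is attained. Its convex hull consists of the positive semidefinite matrices of trace one. The faces of this set have dimensions $j(j+1)/2-1$, $1\le j\le m+1$, and none of them is an edge.

For $m\ge2$, consider
$$A:=\mathcal V_{m-1}\times\{(s,t)\in\mathbb R^2:e^s+e^{-s}+t^2=3\}.$$
This is a compact connected analytic $m$-dimensional manifold, and its affine hull has dimension
$$\frac{(m-1)(m+2)}2+2=\frac{m(m+1)}2+1.$$
The second factor bounds a strictly convex set, and the faces of a product are products of faces. Hence $\operatorname{skel}(\operatorname{co}A)=A$, and $A$ is exact. But $\sigma_A$ is not semialgebraic, so it is not the largest eigenvalue of a pencil of any order. Thus (3) cannot be relaxed.

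**Example 6.5.** Let $m\ge3$, and let $\mathcal M\subset\mathbb S^{m+1}$ be the orthogonal complement of $\operatorname{diag}(1,\dots,1,-1)$. Complete $M_0:=\operatorname{diag}(1,\dots,1,m)$ to a basis of $\mathcal M$. Then $p=m(m+3)/2-1$ satisfies (3). Since $\mathcal M^\perp$ contains no non-zero matrix of rank at most two, $B=q(\Sigma)$ is an embedded projective space.

Let $\bar w\in\Sigma$ lie on the last coordinate axis. A positive semidefinite element of $\mathcal M$ which annihilates $\bar w$ has trace zero, and so it vanishes. Therefore $q(\bar w)$ is an interior point of $\operatorname{co}B$.

By Proposition 2.1, every sufficiently small smooth deformation of $B$ supported near $q(\bar w)$ is still exact. The deformed manifold can be chosen not to be semialgebraic, and then it is not a numerical range. So the additional hypothesis in Corollary 6.2 cannot be omitted. The deformation can also be chosen to create a strict local maximum of a linear function in the interior of $\operatorname{co}B$. The resulting manifold is exact but does not have the two-piece property.

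## References

[1] R. D. Anderson, V. L. Klee: Convex functions and upper semi-continuous collections, Duke Math. J. 19 (1952) 349–357.

[2] T. F. Banchoff: Tightly embedded 2-dimensional polyhedral manifolds, Amer. J. Math. 87 (1965) 462–472.

[3] T. F. Banchoff, W. Kühnel: Tight submanifolds, smooth and polyhedral, in: Tight and Taut Submanifolds, MSRI Publications 32, Cambridge University Press, Cambridge (1997) 51–118.

[4] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin (1998).

[5] L. E. Dubins: On extreme points of convex sets, J. Math. Anal. Appl. 5 (1962) 237–244.

[6] K. Han: Classification of secant defective manifolds near the extremal case, arXiv:1108.4264 (2011).

[7] A. Hantoute, M. A. López: Characterizations of the subdifferential of the supremum of convex functions, J. Convex Analysis 15 (2008) 831–858.

[8] A. Hantoute, M. A. López, C. Zălinescu: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions, SIAM J. Optim. 19 (2008) 863–882.

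[9] A. Hantoute, A. Svensson: A general representation of δ-normal sets to sublevels of convex functions, arXiv:1710.10187 (2017).

[10] N. H. Kuiper: Minimal total absolute curvature for immersions, Invent. Math. 10 (1970) 209–238.

[11] N. H. Kuiper: Geometry in curvature theory, in: Tight and Taut Submanifolds, MSRI Publications 32, Cambridge University Press, Cambridge (1997) 1–50.

[12] D. G. Larman, C. A. Rogers: Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body, Proc. London Math. Soc. (3) 23 (1971) 683–698.

[13] J. A. Little, W. F. Pohl: On tight immersions of maximal codimension, Invent. Math. 13 (1971) 179–204.

[14] R. Muñoz, J. C. Sierra, L. E. Solá Conde: Tangential projections and secant defective varieties, arXiv:0707.1429 (2007).

[15] P. Pérez-Aros: Formulae for the conjugate and the subdifferential of the supremum function, arXiv:1712.09318 (2017).

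[16] I. Pólik, T. Terlaky: A survey of the S-lemma, SIAM Rev. 49 (2007) 371–418.

[17] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[18] F. L. Zak: Tangents and Secants of Algebraic Varieties, American Mathematical Society, Providence (1993).
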